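# Statistical and Computational Limits of Hierarchical Inference for High-dimensional Survival Analysis with Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interaction model with $s$ active variables can have on the order of $s^2$ nonzero coefficients. When the covariate distribution is unknown, debiased Lasso theory then supports root-$n$ inference only for $s$ below $n^{1/4}$, and it makes no use of the hierarchy between main effects and interactions. We determine how much the hierarchy helps. Consider an accelerated failure time model in which the absolute interactions of each variable sum to at most $\Lambda$ times its absolute main effect. Up to factors $n^{o(1)}$, root-$n$ inference is possible exactly when $s\min(\Lambda,\sqrt s)\ll\sqrt n$. Under the planted clique conjecture, it is possible in polynomial time exactly when $s\min(\Lambda,s)\ll\sqrt n$. The same boundaries govern the discovery of interactions with false discovery rate (FDR) control. The usual strong hierarchy therefore moves the limit from $n^{1/4}$ to $n^{1/3}$, but the gain is computationally out of reach. For bounded $\Lambda$, a polynomial-time top-down procedure needs only the sparsity condition of a model with no interactions.

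**Keywords:** High-dimensional survival; Interaction analysis; Hierarchy; FDR control; Minimax lower bound; Planted clique.

## 1. Introduction

Studies of gene-environment (G-E) and gene-gene (G-G) interactions usually impose a hierarchy, under which an interaction is present only if its main effects are. The hierarchy is widely used for estimation and screening [1, 2]. For inference with a censored response, Liang, Zhang and Ma [3] combine Kaplan–Meier weighting, the debiased Lasso and a hierarchical FDR rule. They keep the number of E variables fixed and leave G-G interactions for future work. In their analysis the hierarchy restricts what is reported, but it plays no part in the validity of the test statistics.

That validity comes from debiased Lasso theory [4–7], which requires $o(\sqrt n/\log p)$ nonzero coefficients. Cai and Guo [8] show that this is necessary for unstructured sparsity and an unknown design. The requirement can be relaxed if the precision matrix is known or sparse [9], or if most signals are strong [10]. The group-sparse theory of Mitra and Zhang [11] saves a logarithmic factor. Xie and Huang [12] give evidence of computational barriers for general linear functionals under unstructured sparsity. For interactions, Wang et al. [13] study estimation under Gaussian-type moment conditions, and Duan et al. [14] control FDR for marginal working models. None of these results says what the hierarchy contributes to inference in the joint model. The question matters because, once all pairs of $s$ active variables may interact, the standard condition asks for $n\gg s^4$ subjects.

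In this article we answer that question. We measure the strength of the hierarchy by the ratio $\Lambda$ in (2) below and prove three results.

- A top-down procedure runs in polynomial time and is valid when $\Lambda s\log n=o(\sqrt n)$. For bounded $\Lambda$, this allows nearly $n/\log^2n$ nonzero interactions.
- An exhaustive procedure is valid when $s^{3/2}\log^2n=o(\sqrt n)$, for every $\Lambda\le\infty$.
- At the level of exponents, no procedure improves on the better of these two. Under the planted clique conjecture, no polynomial-time procedure improves on the better of the top-down procedure and the debiased Lasso.

Validity requires no sparsity of the precision matrix, no independence between covariates, and no lower bound on the nonzero effects.

Several tools are borrowed. Balancing weights follow [6, 15], and treating a preselected set of columns more strictly than the rest appears in [4, 16]. Lemma 1 uses the small-ball method [17], and the exhaustive rule is of Goldenshluger–Lepski type [18]. Theorem 3 combines a hidden sparse signal as in [8] with a dense perturbation of the design in the spirit of [19]. The first step of Theorem 4 is the known passage from planted clique to sparse principal components [20–22].

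Section 2 presents the model and procedures, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Notations

We observe $3n$ iid subjects and write $L=\log n$. The $l$-th coordinate vector is $e_l$, and $b_J$ is the restriction of a vector $b$ to an index set $J$. For $x\in\mathbb R^m$ indexed by subjects, $|x|_m=\|x\|_2/\sqrt m$. For a random variable, $\|W\|_{\psi_1}=\sup_{k\ge1}k^{-1}(E|W|^k)^{1/k}$. Let $\Psi(t)=P(|\mathcal N(0,1)|>t)$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the constants $\kappa$ and $A$ introduced below.

### 2.2. Modeling and strength of the hierarchy

Let $T$ and $C$ be the log event and censoring times. We observe $Y=\min(T,C)$, $\delta=1(T\le C)$, and $V=(X,Z)$ with $X\in\mathbb R^d$ and $Z\in\mathbb R^q$. Let $\mathcal E$ consist either of all pairs with one X and one Z variable (G-E analysis), or of all pairs of distinct variables (G-G analysis). The model is

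$$T=\theta_0+\sum_a\theta_aV_a+\sum_{\{a,b\}\in\mathcal E}\theta_{ab}V_aV_b+\varepsilon=\Phi^\top\theta+\varepsilon,\qquad E(\varepsilon\mid V)=0, \tag{1}$$

where $\Phi\in\mathbb R^p$ collects the regressors. The active set $S^*=\{a:\theta_a\ne0\}$ has at most $s$ elements, and

$$\sum_b|\theta_{ab}|\le\Lambda|\theta_a|\quad\text{for every variable }a. \tag{2}$$

Here $1\le\Lambda\le\infty$ and $\infty\cdot0=0$. The case $\Lambda=\infty$ is the usual strong hierarchy. The case $\Lambda=1$ is the constraint of Bien et al. [1]. If no interaction is larger than either of its main effects, then (2) holds with $\Lambda=s$.

For a set $S$ of variables, $J(S)$ indexes the intercept, the main effects in $S$, and the interactions within $S$. We write $\mathrm{FDR}_1$ for the FDR among reported main effects and $\mathrm{FDR}_2$ for the FDR among reported interactions. The overall FDR of [3] is at most their sum.

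### 2.3. Debiased estimation with exact balance

Split the subjects into parts $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $n$. With $G(t)=P(C\ge t)$, the synthetic response $Y^\circ=\delta Y/G(Y)$ has conditional mean $\Phi^\top\theta$ [23]. Replacing $G$ by its left-continuous Kaplan–Meier estimate $\widehat G$, truncated below at $1/n$, gives $\widehat Y$. Computations on $\mathcal D_1$, or on a block of it, use the estimate from those same subjects. Computations on $\mathcal D_3$ use the estimate from $\mathcal D_2$.

Consider a subsample of size $m$ with design matrix $\mathbf\Phi$, whose rows are $\phi_i^\top$. Put $\mu_m=A\sqrt{L/m}$ for a large constant $A$. Given a set $J$ and a target $l$, let $w_l$ solve

$$\min_{w\in\mathbb R^m}\|w\|_2^2\quad\text{subject to}\quad\|w\|_\infty\le A,\quad r_J=0,\quad\|r\|_\infty\le\mu_m,\qquad r=\mathbf\Phi^\top w/m-e_l. \tag{3}$$

Take $w_l=0$ if (3) is infeasible, and denote the resulting $r$ by $r_l$. The columns in $J$ are balanced exactly and so contribute no bias. The program does not use the responses or censoring indicators of the subsample.

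Solve (3) on $\mathcal D_3$ and, for a pilot $\widetilde\theta$, set

$$\widehat\theta_l=\widetilde\theta_l+\frac1n\sum_{i\in\mathcal D_3}w_{li}(\widehat Y_i-\phi_i^\top\widetilde\theta).$$

With $\xi_i=Y_i^\circ-\phi_i^\top\theta$, we have

$$\sqrt n(\widehat\theta_l-\theta_l)=v_l+v_l'+\Delta_l, \tag{4}$$

$$v_l=\frac{w_l^\top\xi}{\sqrt n},\qquad v_l'=\frac{w_l^\top(\widehat Y-Y^\circ)}{\sqrt n},\qquad\Delta_l=\sqrt n\,r_l^\top(\theta-\widetilde\theta).$$

We consider three choices of $(J,\widetilde\theta)$.

**Lasso version.** Take $J=\emptyset$ and $\widetilde\theta=\check\theta$, where $\check\theta$ minimizes $\frac12|\widehat Y-\mathbf\Phi b|_n^2+\mu_n\|b\|_1$ on $\mathcal D_1$. This is essentially the ordinary debiased Lasso.

**Top-down version.** Take $\widetilde\theta=0$ and $J=J(\widehat S)$, with $\widehat S$ from Algorithm 1. Neither $s$ nor $\Lambda$ needs to be known.

> **Algorithm 1: Top-down balancing**
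>
> *Step 1.* Divide $\mathcal D_1$ into $\lceil L\rceil$ blocks of size $\lfloor n/(2\lceil L\rceil)\rfloor$, followed by one block of size $\lfloor n/2\rfloor$. Set $S=\emptyset$.
>
> *Step 2.* Take the blocks in turn. On a block of size $m$, solve (3) with $J=J(S)$ for every main effect $a$. Replace $S$ by the $\min(\lfloor\sqrt n/L\rfloor,d+q)$ variables with the largest values of $|w_a^\top\widehat Y/m|$.
>
> *Step 3.* Return the last set as $\widehat S$.

Once a variable is found, its interactions with the other selected variables are balanced exactly. The bias then falls, so smaller main effects become visible in the next round.

**Exhaustive version.** Take $J=\emptyset$. Let $\widetilde\theta^S$ be the least squares fit of $\widehat Y$ on the columns $J(S)$ in $\mathcal D_1$. For target $l$, use the pilot $\widetilde\theta^{\widehat S_l}$, where

$$\widehat S_l\in\arg\min_{|S|\le s}\ \max_{|S'|\le s}\big|r_l^\top(\widetilde\theta^{S\cup S'}-\widetilde\theta^S)\big|. \tag{5}$$

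The rule looks for a model whose bias correction is stable under enlargement. It need not recover $S^*$.

In all three versions, the variance is estimated by

$$\widehat\sigma_l^2=\frac1n\sum_{i\in\mathcal D_3}w_{li}^2(\widehat Y_i-\phi_i^\top\check\theta)^2+\sum_{j\in\mathcal D_2}\frac{n(1-\delta_j)\,\widehat g_l(Y_j)^2}{R(Y_j)^2}, \tag{6}$$

where $\widehat g_l(t)=n^{-1}\sum_{i\in\mathcal D_3}w_{li}\widehat Y_i1(Y_i>t)$ and $R(t)=\sum_{j\in\mathcal D_2}1(Y_j\ge t)$. The first two versions solve polynomially many convex quadratic programs.

### 2.4. Hierarchical FDR control

> **Algorithm 2: Hierarchical testing at level $\alpha$**
>
> *Step 1.* Compute $U_l=\sqrt n\,\widehat\theta_l/\widehat\sigma_l$ and $P_l=\Psi\{(|U_l|-L^{1/4})_+\}$.
>
> *Step 2.* Apply the Benjamini–Hochberg rule [24] at level $\alpha/2$ to the main effects.
>
> *Step 3.* Set $P_l=1$ for each interaction that has an unrejected main effect. Apply the same rule to all $|\mathcal E|$ interactions.

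The margin $L^{1/4}$ is of smaller order than $\sqrt L$. It makes the rule conservative, and it removes the need for conditions on the correlations among the $U_l$.

## 3. Asymptotic properties

Fix a sufficiently large constant $\kappa$. We use the following conditions.

**Condition 1.** $C$ is independent of $(T,V)$ and has no finite atoms. For some $t_0$, $P(Y\ge t_0)\ge1/\kappa$ and $P(t_0<C<T)=0$.

**Condition 2.** $\|\theta\|_2\le\kappa$. Given $V$, the error has variance at least $1/\kappa$ and $\psi_1$ norm at most $\kappa$.

**Condition 3.** $d+q\le n^\kappa$. For every unit vector $b$, $E(b^\top\Phi)^2\ge1/\kappa$ and $\|b^\top\Phi\|_{\psi_1}\le\kappa$.

Condition 1 is a positivity condition, used here in place of the integrability condition in [3]. It covers uncensored data and survival restricted to a horizon $t_0$. Replacing $C$ by $\infty$ when $C>t_0$ does not change the data. We do so, and then $G\ge1/\kappa$. Conditions 2 and 3 only control tails and conditioning. In particular, the inverse of $E\Phi\Phi^\top$ may be dense.

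Let $\mathcal P(s,\Lambda)$ be the class of laws satisfying (1), (2), $|S^*|\le s$ and Conditions 1–3. Theorems 1 and 2 hold uniformly over this class.

**Theorem 1.** *Let $sL=o(\sqrt n)$, and let $A$ exceed a constant depending only on $\kappa$.*

*(a) For the Lasso version, $\max_l|\Delta_l|=O_p(s^2L/\sqrt n)$.*

*(b) For the top-down version, if $\Lambda sL=o(\sqrt n)$, then $\max_l|\Delta_l|=O_p(\Lambda sL/\sqrt n)$.*

*(c) For the exhaustive version, $\max_l|\Delta_l|=O_p(s^{3/2}L^2/\sqrt n)$.*

*Whenever the stated bound tends to zero, $\sqrt n(\widehat\theta_l-\theta_l)/\widehat\sigma_l\to\mathcal N(0,1)$ in distribution, uniformly in $l$. Moreover, $\max_l\widehat\sigma_l\lesssim1$ with probability tending to one.*

Part (a) is the familiar bound and is included for comparison. For bounded $\Lambda$, part (b) requires $sL=o(\sqrt n)$. By [8], this order cannot be improved even in a model without interactions.

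**Theorem 2.** *In any case of Theorem 1 where the bound tends to zero, Algorithm 2 respects the hierarchy and satisfies $\limsup(\mathrm{FDR}_1+\mathrm{FDR}_2)\le\alpha$. There is a constant $c_1$ such that, with probability tending to one, it reports every main effect of size at least $c_1\sqrt{L/n}$. It also reports every interaction of at least that size whose two main effects are at least that large.*

For the converses, let $\theta_*$ be the coefficient of $X_1Z_1$. Let $\mathcal P_0\subset\mathcal P(s,\Lambda)$ contain the laws with $\theta_*=0$. Let $\mathcal P_1(\tau)\subset\mathcal P(s,\Lambda)$ contain those in which $X_1$ and $Z_1$ have main effects equal to one, $\theta_*=\tau$, and all other interactions vanish. A sequence of tests $\psi$ *fails at $\tau$* if

$$\liminf_{n\to\infty}\Big\{\sup_{\mathcal P_0}E\psi+\sup_{\mathcal P_1(\tau)}E(1-\psi)\Big\}\ge1.$$

From now on, $\min(d,q)\ge n$, $s=\lfloor n^\gamma\rfloor$ and $\Lambda=n^\lambda$, where $0<\gamma<1/2$ and $0\le\lambda\le\infty$.

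**Theorem 3.** *If $\gamma+\min(\lambda,\gamma/2)>1/2$, there is $\zeta>0$ such that every test fails at $n^{-1/2+\zeta}$.*

The next result assumes the planted clique conjecture, in the following form. For each $\zeta>0$, consider testing the random graph $\mathcal G(N,1/2)$ against the same graph with a clique planted on $\lceil N^{1/2-\zeta}\rceil$ random vertices. For every randomized polynomial-time test, the sum of the two error probabilities has limit inferior at least one. As in [22], algorithms may use real arithmetic and draw normal variables.

**Theorem 4.** *Assume the planted clique conjecture. If $\gamma+\min(\lambda,\gamma)>1/2$, there is $\zeta>0$ such that every randomized polynomial-time test fails at $n^{-1/2+\zeta}$.*

Failure rules out uniformly root-$n$ consistent estimators, and uniformly valid confidence intervals of that length. It also limits FDR procedures. Suppose $\mathrm{FDR}_2\le\alpha+o(1)$ uniformly over the class, and let $\psi$ indicate that $X_1Z_1$ is the only reported interaction. Then $E\psi\le\alpha+o(1)$ on $\mathcal P_0$, and hence also at some law in $\mathcal P_1(\tau)$. At that law, any further reported interaction makes the false discovery proportion at least $1/2$. So $X_1Z_1$ is reported with probability at most $3\alpha+o(1)$, although it is polynomially larger than $n^{-1/2}$.

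Theorems 1–4 cover every $(\gamma,\lambda)$ off the two boundaries. Table 1 lists three cases.

**Table 1.** Largest number of active variables that permits root-$n$ inference, up to factors $n^{o(1)}$.

| Hierarchy | Debiased Lasso theory | Polynomial time | Any procedure |
|---|---|---|---|
| $\Lambda=1$ | $n^{1/4}$ | $n^{1/2}$ | $n^{1/2}$ |
| $\Lambda=\sqrt s$ | $n^{1/4}$ | $n^{1/3}$ | $n^{1/3}$ |
| $s\le\Lambda\le\infty$ | $n^{1/4}$ | $n^{1/4}$ (under planted clique) | $n^{1/3}$ |

## 4. Discussion

A hierarchy of supports and a hierarchy of magnitudes have different consequences for inference. The first reduces the required sample size from $s^4$ to $s^3$, but an efficient method that achieved this would also detect planted cliques. The second can reduce it to $s^2$ with convex programs.

The results have limits. The gains concern models in which each variable has many possible partners; for G-E analysis with fixed $q$, there are only $O(s)$ nonzero coefficients. The boundaries are sharp in their exponents, and logarithmic factors remain open in general. The FDR converse concerns the FDR among interactions. The estimators use sample splitting and are not claimed to be efficient, and their finite-sample performance has not been studied. Higher-order interactions and covariate-dependent censoring are not treated.

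## Appendix

### Appendix A: Proofs of Theorems 1 and 2

In Lemmas 1 and 2, the subsample has size $n/(3L)\le m\le n$. The set $J$ is independent of the subsample and satisfies $|J|\le2n/L^2$. This covers every use of (3).

**Lemma 1.** *For large $A$, with probability $1-O(1/n)$,*

$$\|b\|_2\le A\|\mathbf\Phi b\|_1/m+\mu_m\|b_{J^c}\|_1\quad\text{for all }b\in\mathbb R^p. \tag{A.1}$$

*On this event, (3) is feasible for every $l$.*

*Proof.* Put $f_b(\phi)=\min(|b^\top\phi|,1)$. By Condition 3 and the Paley–Zygmund inequality, $Ef_b\ge3c_0$ for all unit vectors $b$, where $c_0>0$ depends only on $\kappa$.

Let $\mathcal B$ be the set of unit vectors with $\|b_{J^c}\|_1\le1/\mu_m$. Let $\bar\phi$ be the average of the $\phi_i$, each multiplied by an independent random sign. Symmetrization and contraction give

$$E\sup_{b\in\mathcal B}\Big|\frac1m\sum_if_b(\phi_i)-Ef_b\Big|\le4E\|\bar\phi_J\|_2+\frac{4E\|\bar\phi\|_\infty}{\mu_m}\le c(\kappa)\Big(\sqrt{|J|/m}+\frac1A\Big).$$

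The right side is at most $c_0$ for large $A$ and $n$. By the bounded differences inequality, $\|\mathbf\Phi b\|_1/m\ge c_0$ on $\mathcal B$ with probability at least $1-e^{-2c_0^2m}$. For $A\ge1/c_0$, this gives (A.1) on $\mathcal B$. For any other unit vector, the last term in (A.1) exceeds one.

The right side of (A.1) is the support function of the compact convex set

$$\{\mathbf\Phi^\top w/m-r:\ \|w\|_\infty\le A,\ r_J=0,\ \|r\|_\infty\le\mu_m\}.$$

This set therefore contains the Euclidean unit ball, and in particular every $e_l$. ∎

**Lemma 2.** *Let $\sigma_l^2=m^{-1}\sum_iw_{li}^2\operatorname{var}(\xi_i\mid V_i)$. There is an event $\mathcal A$, determined by $J$ and the covariates, that has probability $1-O(1/n)$. On it, $\sigma_l\asymp1$ for all $l$, and*

$$P\big(|w_l^\top\xi|>t\sigma_l\sqrt m\ \big|\ J,\text{covariates}\big)\le3e^{-t^2/2},\qquad0\le t\le L. \tag{A.2}$$

*Also, $|\widehat Y-Y^\circ|_m$ is $O_p(m^{-1/2})$, and it is at most $c(\kappa)\sqrt{L/m}$ with probability $1-O(1/n)$.*

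*Proof.* Let $\mathcal A$ require that (A.1) holds, that $\max_i|\phi_i^\top\theta|\lesssim L$, and that $\mathbf\Phi\theta$ and all columns of $\mathbf\Phi$ have bounded norm $|\cdot|_m$. Its probability follows from Lemma 1, Condition 3, Rosenthal's inequality with a large fixed exponent, and a union bound.

On $\mathcal A$, the $l$-th constraint in (3) and the Cauchy–Schwarz inequality give $|w_l|_m\gtrsim1$. Since $E(Y^\circ\mid T,V)=T$ and $|Y^\circ|\le\kappa|T|$,

$$1/\kappa\le\operatorname{var}(\xi_i\mid V_i)\lesssim1+(\phi_i^\top\theta)^2.$$

Hence $\sigma_l\asymp1$. Given the covariates, $\xi_i$ is centered with $\psi_1$ norm $O(L)$. It therefore satisfies Bernstein's moment condition with its own variance and scale $O(L^3)$. Bernstein's inequality bounds the probability in (A.2) by $2\exp\{-t^2/2+O(L^3t^3/\sqrt m)\}$, which proves (A.2).

We use the inequality of [25] with the roles of $T$ and $C$ exchanged. For an absolute constant $c$,

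$$P\Big(\sqrt m\sup_tP(T>t)|\widehat G(t)-G(t)|>x\Big)\le2.5e^{-2x^2+cx}.$$

Here $P(T>t)\ge1/\kappa$ for $t<t_0$, and both curves are constant after $t_0$. The last claim now follows from $|\widehat Y-Y^\circ|_m\le|Y^\circ|_m\sup|G/\widehat G-1|$. ∎

**Proof of Theorem 1(a).** Each $\phi_{il}\xi_i$ is a centered product of two sub-exponential variables. Truncation at a multiple of $L^2$, Bernstein's inequality and Lemma 2 show that, for large $A$,

$$\|\mathbf\Phi^\top(\widehat Y-\mathbf\Phi\theta)/n\|_\infty\le\mu_n/2$$

with probability tending to one. There are $O(s^2)$ nonzero coefficients. For $b=\check\theta-\theta$, the basic Lasso inequality therefore gives $\|b\|_1\lesssim s\|b\|_2$ and $|\mathbf\Phi b|_n^2\lesssim s\mu_n\|b\|_2$. Since $s\mu_n\to0$, (A.1) with $J=\emptyset$ gives $\|b\|_2\lesssim|\mathbf\Phi b|_n$. Thus

$$\|\check\theta-\theta\|_2\lesssim s\mu_n,\qquad\|\check\theta-\theta\|_1\lesssim s^2\mu_n. \tag{A.3}$$

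The claim follows from $\|r_l\|_\infty\le\mu_n$. ∎

**Proof of Theorem 1(b).** Let $S_k$ be the set after round $k$, and put $u_k=\max_{a\notin S_k}|\theta_a|$, with an empty maximum equal to zero. Every coefficient outside $J(S_k)$ involves a variable outside $S_k$. By (2),

$$\|\theta_{J(S_k)^c}\|_1\le2\Lambda s\,u_k. \tag{A.4}$$

The block used in round $k$ is independent of $S_{k-1}$. By Lemmas 1 and 2, with probability $1-O(1/n)$,

$$\eta_k:=\max_a|w_a^\top\widehat Y/m-\theta_a|\lesssim\mu_m(1+\Lambda s\,u_{k-1}).$$

If an active variable is omitted from $S_k$, then an inactive one is included, because $s\le\lfloor\sqrt n/L\rfloor$. The estimate for that inactive variable is at most $\eta_k$ in absolute value. Hence $u_k\le2\eta_k$.

These bounds hold in all rounds with probability $1-O(L/n)$. On the small blocks $\mu_m\asymp L/\sqrt n$, so $\mu_m\Lambda s\to0$ and

$$u_k\le O(L/\sqrt n)+u_{k-1}/e.$$

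Since $u_0\le\kappa$, we have $u_{\lceil L\rceil}\lesssim L/\sqrt n$. The last block then gives $u_{\lceil L\rceil+1}\lesssim\mu_n$. Exact balance on $J(\widehat S)$ and (A.4) yield $|\Delta_l|\lesssim\sqrt n\,\Lambda s\mu_n^2$ for all $l$. ∎

**Proof of Theorem 1(c).** Condition on $\mathcal D_3$ and on the covariates in $\mathcal D_1$. Consider $S\supseteq S^*$ with $|S|\le2s$, and write $I=J(S)$, so that $|I|\lesssim s^2$. By (A.1) with $J=\emptyset$, the matrices $\widehat\Gamma_I=\mathbf\Phi_I^\top\mathbf\Phi_I/n$ from $\mathcal D_1$ have eigenvalues uniformly bounded away from zero. Since $\theta$ is supported on $I$,

$$r_l^\top(\widetilde\theta^S-\theta)=c_{S,l}^\top(\xi+\widehat Y-Y^\circ),\qquad c_{S,l}=\mathbf\Phi_I\widehat\Gamma_I^{-1}r_{l,I}/n.$$

Moreover, $\|c_{S,l}\|_2^2=r_{l,I}^\top\widehat\Gamma_I^{-1}r_{l,I}/n\lesssim s^2L/n^2$.

The vectors $c_{S,l}$ are fixed under the conditioning, and there are $\exp\{O(sL)\}$ of them. Symmetrization and the maximal inequality for random signs give

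$$E\max_{S,l}|c_{S,l}^\top\xi|\lesssim\sqrt{sL}\,\max_{S,l}\|c_{S,l}\|_2\,E\max_i|\xi_i|.$$

The last conditional expectation is $O_p(L)$. Also $\|\widehat Y-Y^\circ\|_2=O_p(1)$ by Lemma 2. Consequently,

$$D:=\max_{S,l}|r_l^\top(\widetilde\theta^S-\theta)|=O_p(s^{3/2}L^2/n).$$

The criterion (5) is at most $2D$ at $S^*$, and hence at $\widehat S_l$. Taking $S'=S^*$ gives

$$|r_l^\top(\widetilde\theta^{\widehat S_l}-\theta)|\le2D+|r_l^\top(\widetilde\theta^{\widehat S_l\cup S^*}-\theta)|\le3D.\qquad∎$$

**Proof of asymptotic normality.** Take any sequence of laws and targets. Let $\mathcal F$ be generated by $\mathcal D_1$ and the covariates in $\mathcal D_3$, and work on $\mathcal A$. Given $\mathcal F$, Lyapunov's theorem gives $v_l/\sigma_l\to\mathcal N(0,1)$.

Put $H(t)=P(Y\ge t)$ and $d\nu=-dG/(GH)$. This measure has mass at most $\kappa\log\kappa$. Consider $\mathbb M(t)=\sqrt n\{1-\widehat G(t+)/G(t)\}$ for $t\le t_0$, stopped when fewer than $n/(2\kappa)$ subjects remain at risk. Stopping occurs with probability $o(1)$. By the martingale representation of the Kaplan–Meier estimator [26, Chapter 3], $\mathbb M$ is a martingale with jumps $O(n^{-1/2})$. Before stopping, its predictable variation is

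$$d\langle\mathbb M\rangle=(\widehat G/G)^2(nH/R)\,d\nu.$$

The factor multiplying $d\nu$ is bounded and tends to one uniformly in probability.

Define $g_l$ as $\widehat g_l$ with $Y^\circ$ in place of $\widehat Y$, and let $\bar g_l=E(g_l\mid\mathcal F)$. Then $\sup|\bar g_l|\lesssim1$ and $\operatorname{var}\{g_l(t)\mid\mathcal F\}\lesssim1/n$. Since $G(t)/\widehat G(t)-1=\mathbb M(t-)/\sqrt n+O_p(1/n)$ uniformly,

$$v_l'=\int g_l\,d\mathbb M+o_p(1)=\int\bar g_l\,d\mathbb M+o_p(1).$$

Given $\mathcal F$, the last integral is independent of $v_l$. Apply the martingale central limit theorem along subsequences on which the variances converge. It shows that $v_l+v_l'$ is asymptotically normal with variance $\sigma_l^2+\int\bar g_l^2d\nu$.

Let $\widehat\sigma_{l,1}^2$ be the first term in (6). The weights are bounded and $\mathcal F$-measurable. Rosenthal's inequality and a union bound therefore give $\max_l|n^{-1}\sum_iw_{li}^2\xi_i^2-\sigma_l^2|=O_p(n^{-1/3})$. By (A.3) and Lemma 2, the residual vector differs from $\xi$ by $O_p(s\mu_n)$ in $|\cdot|_n$. Hence

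$$\max_l|\widehat\sigma_{l,1}-\sigma_l|=o_p(L^{-1/2}). \tag{A.5}$$

The second term in (6) equals $n^{-1}\sum_{j\in\mathcal D_2}(1-\delta_j)g_l(Y_j)^2/H(Y_j)^2+o_p(1)$. As $g_l$ is independent of $\mathcal D_2$, this is $\int g_l^2d\nu+o_p(1)=\int\bar g_l^2d\nu+o_p(1)$. It is bounded uniformly in $l$, because $|\widehat g_l|\le A|\widehat Y|_n$. The conclusion follows from (4). ∎

**Proof of Theorem 2.** By Lemma 2, $\max_l|v_l'|=O_p(1)$, and $\max_l|v_l|\lesssim\sqrt L$ with probability tending to one. Together with (A.5), this shows that with probability tending to one every null $l$ satisfies

$$P_l\ge P_l^\circ:=\Psi\{(|v_l|/\sigma_l-L^{1/4}/2)_+\}.$$

On $\mathcal A$, use (A.2) and $e^{-t^2/2}\lesssim(1+t)\Psi(t)$. For $\alpha/(2p)\le u\le1/2$, they give

$$P(P_l^\circ\le u\mid\mathcal F)\le\epsilon_nu,\qquad\epsilon_n=O\big(\sqrt L\,e^{-\sqrt L/8}\big)=o(1/L).$$

The rest follows the argument of [27]. Consider either layer, with $M$ hypotheses and $M'$ rejections. A rejected null has $P_l^\circ\le\alpha M'/(2M)$. Its contribution to the false discovery proportion is therefore at most $1(P_l^\circ\le\alpha/2)/\lceil2MP_l^\circ/\alpha\rceil$. Summation by parts bounds the expectation of this quantity by $\epsilon_n\alpha(1+\log M)/(2M)$. Summing over nulls shows that both FDRs tend to zero.

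For large $c_1$, (4) shows that with probability tending to one every coefficient of size at least $c_1\sqrt{L/n}$ has $P_l\le\alpha/(2p)$ in Step 1. This gives the claim on power. ∎

### Appendix B: Proofs of Theorems 3 and 4

Both constructions are uncensored. They generate the covariates conditionally on a random sign $y$, and the following lemma turns them into instances of (1). Let $Q$ be a law of $V$ with independent coordinates, each a uniform sign or a standard normal. Coordinates not mentioned in a construction are independent standard normals.

**Lemma 3.** *Let $y\in\{-1,1\}$ satisfy $E(y\mid V)=\tanh\eta(V)$. Suppose that $V$ has a density $f$ with respect to $Q$, and that*

$$\|f-1\|_{L_2(Q)}=o(1),\qquad\|\theta\|_2=o(n^{-1/6}),\qquad E(\eta-\Phi^\top\theta)^2=o(1/n).$$

*Then there is a law of $(V,T)$ that satisfies (1) with coefficient $\theta$, and satisfies the moment bounds in Conditions 2 and 3 with an absolute constant. Samples of size $3n$ from $(V,T)$ and from $(V,y)$ are at total variation distance $o(1)$.*

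*Proof.* The coordinates of $\Phi$ are orthonormal under $Q$. For a unit vector $b$, hypercontractivity gives $\|b^\top\Phi\|_{L_k(Q)}\le k$. The Cauchy–Schwarz inequality then gives $E(b^\top\Phi)^2=1+o(1)$ and $\|b^\top\Phi\|_{\psi_1}\le4$.

Let $\bar\eta$ be $\Phi^\top\theta$ clipped to $[-1/2,1/2]$. Draw a sign $y'$ with conditional mean $\bar\eta$, and set $T=y'+\Phi^\top\theta-\bar\eta$. The error $y'-\bar\eta$ is conditionally centered, is bounded by 2, and has conditional variance at least $3/4$.

The probability of clipping and its mean square effect are both $o(1/n)$. The chi-square divergence between $(V,y)$ and $(V,y')$ is at most

$$\tfrac43E(\tanh\eta-\bar\eta)^2\lesssim E(\eta-\Phi^\top\theta)^2+\|\theta\|_2^6+o(1/n)=o(1/n).$$

The claim follows by tensorization. ∎

**Proof of Theorem 3.** The assumption says that $\gamma>1/3$ and $\gamma+\lambda>1/2$. Take $\zeta>0$ sufficiently small, and set

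$$k=\lfloor s/4\rfloor,\quad M=\lceil n^{1+3\zeta}/k\rceil,\quad\pi=k/M,\quad\tau=n^{-1/2+\zeta},\quad\omega=n^{-1/2-2\zeta},\quad\rho=\frac{\tau}{k^2\omega^2}.$$

Then $k\ll M\ll n$ and $\rho\to0$.

*Step 1: two priors.* For $a\le M$, independently draw $b_a\sim\mathcal N(0,\omega^2I_k)$ and $\iota_a\sim\mathrm{Bernoulli}(\pi)$. These draws are shared by all subjects.

For each subject, let $y$, $X_1$, $Z_1$ and the entries of $z=(Z_2,\dots,Z_{k+1})$ be independent uniform signs, and put $t=X_1Z_1$. Under hypothesis $h\in\{0,1\}$, generate $x_a=X_{a+1}$ independently as

$$x_a\sim\mathcal N(t\,b_a^\top z+y\,m_a,\ 1),\qquad m_a=\iota_a(n^{-1/2}+h\rho\,b_a^\top z).$$

*Step 2: membership in the model.* By Bayes' formula, $E(y\mid V)=\tanh\eta$ with

$$\eta=\sum_am_ax_a-t\sum_am_ab_a^\top z.$$

For fixed $z$, the last sum has prior mean $h\rho k^2\omega^2=h\tau$. Its prior variance is $O(k^2\omega^2/n+\tau^2/k)=o(1/n)$. Define $\theta$ by

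$$\Phi^\top\theta=\sum_am_ax_a-h\tau t.$$

With prior probability tending to one, the following statements hold.

- $E(\eta-\Phi^\top\theta)^2=o(1/n)$, by Markov's inequality.
- $\sum_a\iota_a\le2k$.
- The matrix with rows $\rho\iota_ab_a^\top$ has all row $\ell_1$ norms, all column $\ell_1$ norms, and Frobenius norm $O(k\rho\omega)=O(n^{3\zeta}/k)$.
- The matrix with rows $b_a^\top$ has operator norm $O(\omega\sqrt M)$.

It follows that $\|\theta\|_2=O(\sqrt{k/n}+n^{3\zeta}/k+\tau)=o(n^{-1/6})$. The conditional mean vector of $x$ has squared norm $O(Mk\omega^2+k/n)=o(1)$, uniformly in $(t,y,z)$. So $\|f-1\|_{L_2(Q)}=o(1)$, and Lemma 3 applies.

Now add the known function $X_1+Z_1+\tau t+n^{-1/2}\sum_jz_j$ to the response. At most $3k+2\le s$ variables are active. The ratio of interactions to main effect in (2) is $O(n^{1/2+3\zeta}/k)\le\Lambda$ for the variables in $x$ and $z$. It is at most $\tau$ for $X_1$ and $Z_1$. Thus $h=1$ gives a law in $\mathcal P_0$, and $h=0$ gives a law in $\mathcal P_1(\tau)$.

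*Step 3: the two mixtures are indistinguishable.* Condition on $(y,X_1,Z_1,z)$ for all subjects; their law does not depend on $h$. Let $\mathbf T$ and $\mathbf Y$ have rows $t_iz_i^\top$ and $y_iz_i^\top$. With probability tending to one, both have operator norm $O(\sqrt n)$.

After integrating over the prior, the $M$ columns $(x_{ia})_{i\le3n}$ are iid with density $(1-\pi)p_0+\pi p_{1+h}$. Here

$$p_0=\mathcal N(0,\Sigma),\qquad p_1=\mathcal N(n^{-1/2}\mathbf y,\Sigma),\qquad p_2=\mathcal N(n^{-1/2}\mathbf y,\Sigma+D),$$

$$\Sigma=I+\omega^2\mathbf T\mathbf T^\top,\qquad D=\rho\omega^2(\mathbf T\mathbf Y^\top+\mathbf Y\mathbf T^\top+\rho\mathbf Y\mathbf Y^\top).$$

The rank of $D$ is at most $2k$. Therefore

$$\|D\|_F^2\lesssim k(n\rho\omega^2)^2=n^{1+2\zeta}/k^3\to0.$$

Let $d_j$ be the eigenvalues of $\Sigma^{-1/2}D\Sigma^{-1/2}$, so that $\sum_jd_j^2\le\|D\|_F^2$. Under $p_1$, with independent standard normals $g_j$,

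$$\log(p_2/p_1)=\frac12\sum_j\frac{d_j}{1+d_j}(g_j^2-1)+O(\|D\|_F^2).$$

This variable has $\psi_1$ norm $O(\|D\|_F)$, so $\|p_2/p_1-1\|_{L_4(p_1)}\lesssim\|D\|_F$. The mean of $p_1$ has squared norm 3, so $\|p_1/p_0\|_{L_2(p_1)}\lesssim1$. By the Cauchy–Schwarz inequality, the chi-square divergence for one column is at most

$$2\pi^2\int\frac{(p_2-p_1)^2}{p_0}\lesssim\pi^2\|D\|_F^2.$$

The sum over columns is $O\{n^{1+2\zeta}/(Mk)\}=O(n^{-\zeta})$. The two mixtures are therefore at total variation distance $o(1)$. Together with Step 2, this proves the theorem. ∎

**Proof of Theorem 4.** Now $\gamma>1/4$ and $\gamma+\lambda>1/2$. Take $\zeta>0$ sufficiently small, and set

$$N=4n\lceil L\rceil,\quad\pi=\lceil N^{1/2-\zeta}\rceil/N,\quad k=\lfloor s/4\rfloor,\quad M=\lceil k/\pi\rceil=o(n),\quad\tau=n^{-1/2+\zeta}.$$

We transform a graph on $N$ vertices into a sample of $3n$ subjects in polynomial time.

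*Step 1: Gaussian vectors.* Choose disjoint vertex sets of sizes $N/4$, $N/4$ and $M$. Form the two adjacency matrices between each of the first two sets and the third. If a clique is planted, let it meet the first two sets in $K_1$ and $K_2$ vertices, and the third in a set $S$. By Chebyshev's inequality, with probability tending to one, $4K_j/(\pi N)$ and $|S|/k$ are all $1+O(e_n)$, where $e_n=L/\sqrt k$.

Let $\varphi$ be the standard normal density. Replace each entry 1 by a draw from $\mathcal N(1/L,1)$. Replace each entry 0 by a draw from the density proportional to $\{2\varphi(x)-\varphi(x-1/L)\}_+$. A fair bit then becomes a standard normal, up to total variation error $e^{-cL^2}$ for some $c>0$. Up to total error $o(1)$, each matrix is now standard Gaussian noise plus $1/L$ on the planted block.

Multiply the first matrix on the left by a uniformly random orthogonal matrix and keep $6n$ rows. By [28], the first $j$ coordinates of a uniform point on the sphere of radius $\sqrt m$ in $\mathbb R^m$ are within total variation $O(j/m)$ of iid standard normals. Here this error is $O(1/L)$. In the second matrix, replace the rows by their average plus the centered rows of a fresh Gaussian matrix.

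We obtain two independent supplies of iid vectors, with laws

$$\mathcal N(0,I+\varkappa\vartheta uu^\top)\quad\text{and}\quad\mathcal N(4\varkappa'\beta u,I),\qquad\vartheta=\frac{\pi k}{L^2},\quad\beta=\frac{\pi\sqrt k}{4L}.$$

If there is no clique, $u=0$. Otherwise $u=1_S/\sqrt{|S|}$, and the unknown factors $\varkappa,\varkappa'$ are $1+O(e_n)$.

*Step 2: covariates.* Put $\rho_1=\vartheta/16$ and $\rho_2=\tau/\rho_1$. Then

$$\rho_2=n^{2\zeta-\gamma+o(1)}\le\rho_1=n^{\gamma-1/2-\zeta+o(1)}.$$

For each subject, draw independent uniform signs $y,X_1,Z_1$, put $t=X_1Z_1$, and define

$$\omega_\pm=1-2\rho_1\mp(t\rho_1+y\rho_2)\in[1-\vartheta/4,\,1].$$

Form $\xi_+$ as a linear combination of one vector from each supply and a fresh standard normal vector. The first coefficient is $\{(1/\omega_+-1)/\vartheta\}^{1/2}$ and the second is $y/(4\omega_+)$. The third makes the squares of the coefficients sum to one. Form $\xi_-$ in the same way from new vectors, using $\omega_-$ and a second coefficient of zero. Set

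$$x=(X_2,\dots,X_{M+1})=\frac{\xi_++\xi_-}{\sqrt2},\qquad z=(Z_2,\dots,Z_{M+1})=\frac{\xi_+-\xi_-}{\sqrt2}.$$

Output $V$ together with the response $y+X_1+Z_1+\tau t$. If there is no clique, then $y$ is independent of $V$, and the output law belongs to $\mathcal P_1(\tau)$.

*Step 3: the planted case.* Let $W_\pm=u^\top\xi_\pm$ and $F(\omega)=\omega/\{\omega+\varkappa(1-\omega)\}$. Given $(t,y)$, the variables $W_\pm$ are independent normals with precisions $F(\omega_\pm)$. Their means are $y\varkappa'\beta/\omega_+$ and $0$. The components orthogonal to $u$ are standard normal. Up to terms free of $y$, the log density is

$$\ell(y)=\frac12\sum_\pm\{\log F(\omega_\pm)-F(\omega_\pm)W_\pm^2\}+y\varkappa'\beta\frac{F(\omega_+)}{\omega_+}W_+-\frac{\varkappa'^2\beta^2F(\omega_+)}{2\omega_+^2}.$$

On $[1-\vartheta/4,1]$, direct calculation gives

$$\frac{F(\omega)}\omega=1+O(e_n\vartheta),\qquad F'(\omega)=\varkappa+O(e_n\vartheta),\qquad(\log F)'(\omega)=\varkappa+1-\omega+O(e_n\vartheta+\vartheta^2).$$

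Changing $y$ from $-1$ to $1$ changes $\omega_\pm$ by $\mp2\rho_2$. Over this interval, the average of $1-\omega$ is $2\rho_1\pm t\rho_1$. Also $\beta\le\vartheta$. Hence $E(y\mid V)=\tanh\eta$, where

$$\eta=\frac{\ell(1)-\ell(-1)}2=\frac{\varkappa\rho_2}2(W_+^2-W_-^2)+\varkappa'\beta W_+-\rho_1\rho_2t+\mathrm{Rem},$$

$$|\mathrm{Rem}|\lesssim\{\tau(e_n+\vartheta)+\beta e_n\vartheta\}(1+W_+^2+W_-^2).$$

For small $\zeta$, the factor in braces is $o(n^{-1/2})$. The three leading terms equal

$$\varkappa\rho_2(u^\top x)(u^\top z)+\varkappa'\beta(u^\top x+u^\top z)/\sqrt2-\tau X_1Z_1=:\Phi^\top\theta.$$

Here $\|\theta\|_2=O(\rho_2+\beta+\tau)=o(n^{-1/6})$. Given $(t,y)$, the Gaussian covariates differ from standard normals in only two directions, where the means are $o(1)$ and the variances are $1+o(1)$. So $\|f-1\|_{L_2(Q)}=o(1)$, and Lemma 3 applies.

After adding $X_1+Z_1+\tau t$, the coefficient $\theta_*$ is exactly zero, and $2|S|+2\le s$ variables are active. Each planted variable has main effect $n^{-1/2-\zeta+o(1)}$, and its interactions sum to $\varkappa\rho_2$. The ratio is $n^{1/2-\gamma+3\zeta+o(1)}\le\Lambda$, so (2) holds.

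Thus, up to total variation $o(1)$, a graph without a clique yields a sample from $\mathcal P_1(\tau)$, and a graph with a clique yields a mixture of samples from $\mathcal P_0$. A polynomial-time test that does not fail at $\tau$ would contradict the planted clique conjecture. ∎
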